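# Exact Correlation Estimation in a Wireless Sensor Network with a Bandwidth Independent of the Number of Nodes and Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Knowing which nodes of a wireless sensor network observe common sources makes it possible to prune or cluster the network. The MAXVAR-based distributed estimator of this correlation structure relies on a low-rank approximation. It is exact only when the number of exchanged channels reaches a rank that typically grows linearly with the network size. In this paper, we show that rank is not the relevant quantity. Suppose that second-order statistics are measured exactly, that the noise is uncorrelated across nodes, and that each sensor picks up at most $m$ out of arbitrarily many uncorrelated sources. We prove that a single batch of $2m+1$ random in-network sums then determines all inter-node covariances with probability one, for arbitrary steering vectors and without knowledge of which sensor hears which source. No linear scheme, iterative or not, can guarantee this with fewer than $2m-1$ channels. The upper bound is a case of a general theorem: $\lfloor 2\mu\rfloor+1$ channels suffice for every semi-algebraic covariance model in which any $b$ sensors involve at most $\mu b$ degrees of freedom. The general decoder is not claimed to be efficient. For two nodes that each hear at most $m$ sources with linearly independent steering vectors, we also give a closed-form decoder that uses $4m$ channels, whatever the rest of the network observes. With a number of channels proportional to the two array sizes and well-conditioned steering vectors, it is stable under model errors.**

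***Index Terms*—Wireless sensor networks, distributed array processing, canonical correlation analysis, MAXVAR, network pruning, matrix-vector products.**

## I. Introduction

The nodes of a wireless sensor network (WSN) each record a few sensor signals and communicate over links of limited capacity. Relaying all signals to a fusion center requires a bandwidth that grows with the number of nodes. Distributed algorithms avoid this by adding up linearly compressed signals as they travel through the network, so that each link carries only a few channels [1], [2].

In a network covering a large area, the total number of sources is large, but each sensor picks up only a few of them. One would like to know which nodes share sources, and how strongly their signals are correlated. Hovine and Bertrand [1] measure this by the total squared correlation (TSC) of each pair of nodes. They estimate all TSCs at once from a distributed variant of the MAXVAR generalization of canonical correlation analysis [3]. They also state what an ideal estimator should achieve: exact recovery from few channels whenever the correlations are explained by few components [1, Sec. V-B]. Their estimator does not achieve this. If $K$ nodes each resolve $m$ shared sources, it is exact only with $Km$ channels (Proposition II.1).

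In this paper, we determine the number of channels needed, up to an additive constant. If each sensor hears at most $m$ sources, then $2m+1$ channels and one batch suffice, and $2m-1$ channels are necessary in the worst case (Theorem III.3). The numbers of nodes and sources play no role, and neither do the signal-to-noise ratio and the topology of the connected network. In particular, the rank of the cross-covariance between the two sides of a link may far exceed the number of channels on that link.

The result follows from a general principle. The cost of a covariance model is governed by the largest number $\mu$ of degrees of freedom *per sensor* that it has on a subset of the sensors. For semi-algebraic models, $\lfloor2\mu\rfloor+1$ channels suffice (Theorem III.1). If the model allows sensors to be silenced, at least $\mu$ are necessary (Theorem III.2). We complement these results with a closed-form, pairwise decoder for nodes that resolve their sources (Theorems IV.1 and IV.2).

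Previous works have identified the correlation structure of multiple data sets from the full covariance matrix [4]. Iterationless distributed Wiener filters have recently been proposed for fully connected networks, given knowledge of how sources are shared [5], and for general topologies when each source is heard by one node or by all of them [6].

Our problem is also an instance of matrix recovery from matrix-vector products. This has been studied for specific structures such as low-rank and hierarchical matrices [7], for linear families [8], and for known sparsity patterns [9], [10]. Amsel *et al.* [11] ask for a general theory. For the harder task of near-optimal approximation, they obtain bounds of the order of the square root of the dimension of a linear family, or of the log-cardinality of a finite one. Our source model has a dimension proportional to the number of sensors, an unknown support and possibly full rank, so bounds of these kinds grow with the network. Theorems III.1 and III.2 provide a general theory for *exact* recovery in models closed under silencing.

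Several of our tools are classical. Recovering a sparse symmetric matrix by removing vertices of small degree goes back to [9]; see also [12]. Degenerating a subspace to its leading terms is standard in the theory of Gröbner bases [13, Ch. 15]. Using one extra random measurement to single out a candidate is familiar from analog compression [14]. The last step of the pairwise decoder is the generalized Nyström formula [15]. To our knowledge, the reduction of arbitrary semi-algebraic models to the small-degree argument is new, as is the pairwise decoder.

The paper is organized as follows. Section II introduces the signal and communication models. Section III gives the single-batch scheme and the lower bounds. Section IV describes the pairwise decoder and its stability. Section V concludes, and the proofs are in the Appendix.

## II. Preliminaries

### A. WSN Setting and Notation

The network is connected and has $K$ nodes. Node $k$ observes a real zero-mean signal $x_k\in\mathbb R^{M_k}$. Stacking these gives $x\in\mathbb R^M$, whose covariance matrix $R$ has blocks $R_{kl}$. The block-diagonal part $R_D$ of $R$ is assumed positive definite, and each node knows its own block. We write $\operatorname{off}(\cdot)$ for the operator that sets the diagonal blocks to zero. The unknown is

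$$C=\operatorname{off}(R).\tag{1}$$

We write $\|\cdot\|$ for the spectral norm, $(\cdot)^\dagger$ for the pseudo-inverse, $\operatorname{col}(\cdot)$ for the column space and $[X;Y]$ for vertical stacking. A *Gaussian matrix* has independent standard normal entries.

### B. Total Squared Correlation and MAXVAR

Let $P=R_D^{-1/2}RR_D^{-1/2}$. The canonical correlations of nodes $k\ne l$ are the singular values of $P_{kl}$, and their TSC is

$$\Theta_{kl}=\|P_{kl}\|_F^2.\tag{2}$$

Up to scaling, the MAXVAR filters are $R_D^{-1/2}$ times the leading eigenvectors of $P$ [1]. All these quantities are therefore determined by $C$ and the local covariances. With $Q$ channels, the estimator of [1] replaces $P_{kl}$ in (2) by the corresponding block of a best rank-$Q$ approximation of $P-I$.

### C. Signal Model

We consider the model

$$x_k=A_ks+n_k,\qquad \mathbb E\{ss^T\}=I_d.\tag{3}$$

The noise $n_k$ is uncorrelated with $s$ and with the noise at other nodes. Its covariance within node $k$ is arbitrary. Stacking the $A_k$ into $A$ gives $C=\operatorname{off}(AA^T)$.

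A sensor *hears* a source if the corresponding entry of $A$ is nonzero. Sources heard at a single node are counted as noise. We denote by $\mathcal S_k$ the set of sources heard at node $k$. The node *resolves* its sources if the columns of $A_k$ indexed by $\mathcal S_k$ are linearly independent.

**Proposition II.1.** *The estimator of [1] returns all TSCs exactly if and only if $Q\ge\operatorname{rank}(P-I)$. If every node resolves its sources, this rank equals $\sum_k|\mathcal S_k|$.*

*Proof.* See Appendix A. □

### D. Problem Statement

Suppose that each node chooses a filter $G_k\in\mathbb R^{M_k\times Q}$. The sum $z=\sum_kG_k^Tx_k$ is accumulated along a spanning tree and sent back to all nodes. This uses $Q$ channels in each direction of each link. Node $k$ can then compute

$$Y_k=\mathbb E\{x_k(z-G_k^Tx_k)^T\}=\sum_{l\neq k}C_{kl}G_l,\qquad\text{that is,}\qquad Y=CG.\tag{4}$$

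We call each entry of $z$ a *sum channel*. A *scheme* chooses its filters by measurable rules, possibly at random and adaptively over several batches. It then outputs an estimate based on the filters, the responses (4) and $R_D$. Its cost is the total number of channels over all batches.

As in the analysis of [1], the expectations are taken to be exact, and we do not count exchanges of parameters whose size is independent of the batch length. Finite batches are discussed in Remark IV.1.

## III. Recovery from a Single Batch

### A. Algorithm Derivation

A *model* is a nonempty semi-algebraic set $\mathcal M$ of symmetric $M\times M$ matrices with zero diagonal blocks. Semi-algebraic means that it is described by finitely many polynomial equations and inequalities. The model constrains $C$ only, not $R_D$.

For a nonempty set $\mathcal B$ of sensors, let $X_{\mathcal B}$ be the principal submatrix of $X$ on $\mathcal B$, and let $\mathcal M_{\mathcal B}=\{X_{\mathcal B}:X\in\mathcal M\}$. The *density* of the model is

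$$\mu=\max_{\mathcal B}\frac{\dim\mathcal M_{\mathcal B}}{|\mathcal B|}.\tag{5}$$

Consider first a model consisting of all matrices supported on a known graph. Every subgraph then has a vertex of degree at most $2\mu$. That vertex can solve (4) for its few unknown entries. By symmetry, these entries become known to its neighbors, and the process continues.

A general model has no zeros to exploit. However, rescaling the sensors by very different gains makes each of its tangent spaces converge to such a graph model, without increasing the density. Rescaling the sensors amounts to rescaling the rows of $G$, so it has no effect on what generic filters can achieve.

To use this, we fix a partition of $\mathcal M$ into finitely many semi-algebraic smooth manifolds $\mathcal N_1,\dots,\mathcal N_r$.

**Algorithm 1: Single-batch recovery in a model $\mathcal M$.**

1. Set $q=\lfloor2\mu\rfloor$. The nodes draw their rows of a Gaussian matrix $[G\;\,g]\in\mathbb R^{M\times(q+1)}$.
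2. Using $q+1$ sum channels, they obtain $Y=CG$ and $y=Cg$. They pass their rows of $G$, $g$, $Y$ and $y$ to a decoding node.
3. For each $i$, the decoder lists the isolated points of $\{X\in\mathcal N_i:XG=Y\}$.
4. It returns the listed matrix that satisfies $Xg=y$, and reports a failure if there is not exactly one.

### B. Exactness and Optimality

**Theorem III.1 (Exact recovery).** *Let $\mathcal M$ be a model of density $\mu$. For every $C\in\mathcal M$, Algorithm 1 returns $C$ with probability one, using $\lfloor2\mu\rfloor+1$ sum channels and a single batch.*

*Proof.* See Appendix B. □

A model is *closed under silencing* if it is preserved by setting to zero the rows and columns of any set of sensors. For such models, the density gives the cost up to a factor of about two.

**Theorem III.2 (Converse).** *Let $\mathcal M$ be a model of density $\mu$ that is closed under silencing. For any scheme with fewer than $\mu$ sum channels, there is a covariance matrix with $C\in\mathcal M$ for which the scheme returns $C$ with probability zero.*

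*Proof.* See Appendix C. □

For the source model, the factor two is necessary, and we obtain our main result.

**Theorem III.3 (Few sources per sensor).** *Consider the networks following (3) in which each sensor hears at most $m$ sources.*

*(a) For every such network, $2m+1$ sum channels and a single batch determine $C$ with probability one. The decoder knows only $m$ and the array sizes. Together with $R_D$, this gives all canonical correlations, TSCs and MAXVAR filters.*

*(b) Take two nodes with $2m-1$ sensors each. Consider any scheme in which each node sends at most $2m-2$ linear combinations of its signals in total. There is a network in the class for which it returns $\Theta_{12}$ with probability zero.*

*(c) Take $2m-1$ single-sensor nodes. For any scheme with fewer than $2m-1-\sqrt{4m-2}$ sum channels, there is a network in the class for which it returns all TSCs with probability zero.*

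*Proof.* See Appendix D. □

**Remark III.1.** The guarantee holds for each fixed network, with probability one over the filters. Step 3 cannot be replaced by the choice of an arbitrary consistent matrix. For two large arrays, the blocks $C_{12}=0$ and $C_{12}=uv^T$ give the same responses whenever $u$ and $v$ are orthogonal to the respective filters. The isolation requirement discards such families of explanations.

### C. Other Models

Theorem III.1 only requires a parameter count, and it also applies when no entry of $A$ vanishes.

1. *Diffuse field.* Suppose that the entries of $C$ between different nodes are $\kappa(p_i,p_j)$, for a known symmetric semi-algebraic kernel $\kappa$ and unknown sensor positions $p_i\in\mathbb R^2$. Then $\mu\le2$, so five channels suffice. Adding $m$ sources per sensor gives $\mu\le m+2$.
2. *Path loss.* Suppose that $A_{ij}=\gamma_i\pi_j/\max\{0.1,\|p_i-\ell_j\|^2\}$, with unknown gains $\gamma_i$, amplitudes $\pi_j$ and planar positions $p_i,\ell_j$. This is the propagation law of [1, Sec. VI] with one gain per sensor. On $b$ sensors, the dimension is at most $\min\{3b+3d,\,b(b-1)/2\}$. Hence $2\mu\le6+\sqrt{6d}$, and at most $7+\sqrt{6d}$ channels suffice, although every sensor hears all $d$ sources.

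## IV. Pairwise Decoding

Step 3 of Algorithm 1 is a global algebraic computation, for which we know no efficient method. We now show that two nodes that resolve their sources can avoid it. In this section, each node first whitens its own signals. Thus $C=P-I$, and $\|A_k\|\le1$ in (3).

### A. Algorithm Derivation

Fix two nodes $k,l$ and let $n=M_k+M_l$. With $\bar G=[G_k;G_l]$ and $\bar Y=[Y_k;Y_l]$, equation (4) reads

$$\bar Y=\begin{bmatrix}0&C_{kl}\\C_{kl}^T&0\end{bmatrix}\bar G+FG_{\rm rest}.\tag{6}$$

Here $F$ is the cross-covariance between the pair and the other nodes, and $G_{\rm rest}$ stacks the filters of those nodes.

The interference $FG_{\rm rest}$ may be very strong, but its column space can be read from the part of $\bar Y$ orthogonal to the rows of $\bar G$. A source heard by both nodes can be cancelled by subtracting one node's view of it from the other's. This gives a direction free of interference, along which (6) reveals part of $C_{kl}$. There are just enough such directions to complete the block.

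**Algorithm 2: Pairwise decoder with tolerances $\eta,\tau\ge0$.**

1. Compute $\hat\Sigma=\bar Y(I-\bar G^\dagger\bar G)\bar Y^T/(Q-n)$.
2. Set $\Omega=\eta^2(\eta^2I+\hat\Sigma)^{-1}$. If $\eta=0$, let $\Omega$ be the orthogonal projector on $\ker\hat\Sigma$.
3. Partition $\Omega^{1/2}=[U\;\,V]$ and $\Omega^{1/2}\bar Y\bar G^\dagger=[\Psi^T\;\,\Phi]$ into their first $M_k$ and last $M_l$ columns.
4. Obtain $H_\tau$ from $H=\Phi V^T$ by setting to zero the singular values not exceeding $\tau$.
5. Return $\hat C_{kl}=\Psi H_\tau^\dagger\Phi$.

### B. Exactness

To remove the dependence on the array sizes, every node uses the filter $G_k=\Gamma_k\Xi_k$, where $\Gamma_k\in\mathbb R^{M_k\times m}$ and $\Xi_k\in\mathbb R^{m\times4m}$ are independent Gaussian matrices. It then computes

$$Y_k'=\Gamma_k^TY_k,\qquad L_k=Y_k(Y_k')^\dagger,\qquad N_k=L_k^TL_k.\tag{7}$$

The *label* of node $k$ is $(\Xi_k,Y_k',N_k)$, which consists of $9m^2$ numbers. Let $C'_{kl}\in\mathbb R^{m\times m}$ be the output of Algorithm 2 applied to $(\Xi_k,Y'_k)$ and $(\Xi_l,Y'_l)$, with $n=2m$, $Q=4m$ and $\eta=\tau=0$.

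**Theorem IV.1 (Exact pairwise decoding).** *Assume (3), and suppose that nodes $k$ and $l$ each hear at most $m$ sources and resolve them. The other nodes are unrestricted. With probability one,*

$$C_{kl}=L_kC'_{kl}L_l^T,\qquad\Theta_{kl}=\operatorname{Tr}\big(N_kC'_{kl}N_lC_{kl}'^{\,T}\big).\tag{8}$$

*The nonzero canonical correlations are the nonzero singular values of $N_k^{1/2}C'_{kl}N_l^{1/2}$. The rank of $C'_{kl}$ is the number of sources that the two nodes share.*

**Corollary IV.1.** *Suppose that every node satisfies these assumptions. With probability one, the labels determine the number of sources heard by exactly the nodes of $\mathcal T$, for every set $\mathcal T$ of at least two nodes. Each node can also compute its part of every MAXVAR filter whose eigenvalue in $P$ differs from one, from the labels and its own data.*

*Proof.* See Appendix E. □

### C. Stability

We now allow $C$ to deviate from the model, and use full Gaussian filters $G_k$. Write $C=\operatorname{off}(AA^T)+E$ for some $A$. Let $E_{\rm rest}$ be the part of $E$ between the pair $k,l$ and the other nodes.

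**Theorem IV.2 (Stability).** *Suppose that the nonzero columns of $A_k$, and those of $A_l$, form matrices of full column rank with singular values in $[\sigma,1]$, where $0<\sigma\le1$. Let $\eta>0$ and $\eta_0$ satisfy $\|E_{\rm rest}\|\le\eta$ and $\|E_{kl}\|\le\eta_0$. For $t>0$, set $\nu=\sqrt n+t$ and*

$$\xi=\eta_0+4\eta\nu/\sqrt Q.\tag{9}$$

*If $Q\ge20\nu^2$ and $\xi\le\tau<\sigma^2/12$, then with probability at least $1-4e^{-t^2/2}$, Algorithm 2 satisfies*

$$\|\hat C_{kl}-C_{kl}\|\le61\,\xi/\sigma^2.\tag{10}$$

*On the same event, the rank of $H_\tau$ equals the number of sources shared by the two nodes in $A$.*

*Proof.* See Appendix F. □

Only the unmodelled part $E$ enters (10). The modelled interference does not, even if a source is heard by arbitrarily many nodes.

**Remark IV.1.** Suppose that (3) holds, that the local covariances are known, and that (4) is averaged over $T$ independent Gaussian samples. Theorem IV.2 then applies with $E$ equal to the sampling error. Each entry of $E$ has variance at most $2/T$. At a fixed confidence level, Markov's inequality gives $\xi=O\big(n\sqrt{M/(QT)}+n/\sqrt T\big)$. This guarantee therefore needs a batch length proportional to $M/Q$, which is comparable to letting the nodes take turns on the channels. Our results concern the numbers of channels and batches, and we claim no saving in samples.

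### D. Complexity and Communication Cost

Table I compares the requirements for exact TSCs. In the simulation setting of [1], where $K=10$ and each node generically resolves three sources, the three rows give 30, 7 and 12 channels.

| Method | Assumption | Channels | Batches | Decoding |
|---|---|---|---|---|
| MAXVAR [1] | each node resolves $m$ shared sources | $Km$ | iterative | pairwise |
| Algorithm 1 | at most $m$ sources per sensor | $2m+1$ | 1 | global, no efficient method known |
| Algorithm 2 with (7) | both nodes resolve at most $m$ sources | $4m$ | 1 | pairwise, $O(m^3)$ operations |

TABLE I: Requirements for exact recovery of the TSCs.

In addition to the channels, Algorithm 1 gathers $O(mM)$ numbers once. Algorithm 2 needs two labels per queried pair.

## V. Conclusion and Discussion

We have shown that, under exact statistics, the bandwidth needed to recover the correlation structure of a WSN is set by the number of degrees of freedom per sensor. With at most $m$ sources per sensor, the worst-case cost lies between $2m-1$ and $2m+1$ channels, and iterating cannot bring it below this range. For nodes that resolve their sources, $4m$ channels allow a closed-form pairwise solution. If all nodes do so, the same batch gives the MAXVAR filters and the pattern in which sources are shared.

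We have not shown that Algorithm 1 can be run in polynomial time, nor that it tolerates model errors. It remains open whether efficient and stable recovery from $O(m)$ channels is possible for nodes that do not resolve their sources, such as single-sensor nodes.

## Appendix

We use the following facts on semi-algebraic sets [16, Ch. 2].

- (F1) The image of a semi-algebraic set under a semi-algebraic map is semi-algebraic, and its dimension is no larger.
- (F2) A semi-algebraic set is a finite disjoint union of connected semi-algebraic analytic submanifolds. Its dimension is the largest of their dimensions.
- (F3) A semi-algebraic set has finitely many connected components, and hence finitely many isolated points.

### A. Proof of Proposition II.1

If $Q\ge\operatorname{rank}(P-I)$, the approximation equals $P-I$. Otherwise, its squared Frobenius norm is strictly smaller than $\|P-I\|_F^2=\sum_{k\ne l}\Theta_{kl}$, so the estimates cannot all be correct.

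For the second claim, let $\tilde A$ be the block-diagonal matrix whose $k$-th block consists of the columns of $R_{kk}^{-1/2}A_k$ indexed by $\mathcal S_k$. It has full column rank $\sum_k|\mathcal S_k|$, and $P-I=\tilde AZ\tilde A^T$. Up to a permutation, $Z$ is block diagonal with one block $\mathbf 1\mathbf 1^T-I$ per source, whose size is the number of nodes hearing that source. These sizes are at least two, so $Z$ is invertible. □

### B. Proof of Theorem III.1

We first treat linear spaces.

**Lemma B.1.** *Let $\mathbb L$ be a linear space of symmetric $M\times M$ matrices with zero diagonal, such that $\dim\mathbb L_{\mathcal B}\le\mu|\mathcal B|$ for every $\mathcal B$. Let $q=\lfloor2\mu\rfloor$. For almost every $G\in\mathbb R^{M\times q}$, the map $X\mapsto XG$ is injective on $\mathbb L$.*

*Proof.* Give each pair $e=\{i,j\}$, $i\neq j$, the weight $w(e)=2^i+2^j$. These weights are distinct. Gaussian elimination in order of increasing weight gives a set $\mathcal E$ of pairs and a basis $(X^e)_{e\in\mathcal E}$ of $\mathbb L$, such that $X^e$ equals one at $e$ and zero at every pair of smaller weight.

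View $\mathcal E$ as a graph on the sensors. For any $\mathcal B$, the submatrices $X^e_{\mathcal B}$ with $e\in\mathcal E$ and $e\subseteq\mathcal B$ are linearly independent, since their first nonzero positions differ. Hence $\mathcal E$ has at most $\mu|\mathcal B|$ edges within $\mathcal B$. Applying this to the non-isolated vertices of a subgraph shows that every subgraph with at least one edge has a vertex whose degree is between $1$ and $q$.

Let $I^e$ be the symmetric matrix equal to one at $e$ and zero elsewhere. Choose $G_0\in\mathbb R^{M\times q}$ such that any set of at most $q$ rows is linearly independent. We claim that the matrices $I^eG_0$, $e\in\mathcal E$, are linearly independent. Suppose that $\sum_ec_eI^eG_0=0$ with $c\ne0$. Take a vertex $i$ whose degree in the support of $c$ is between $1$ and $q$. Row $i$ of the equation is then a nontrivial relation among at most $q$ rows of $G_0$, which is impossible.

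Now let $D_\epsilon=\operatorname{diag}(\epsilon^{2^1},\dots,\epsilon^{2^M})$. The entry of $D_\epsilon X^eD_\epsilon$ at a pair $f$ is $\epsilon^{w(f)}$ times that of $X^e$. Therefore

$$\lim_{\epsilon\to0}\ \epsilon^{-w(e)}D_\epsilon X^eD_\epsilon G_0=I^eG_0.\tag{11}$$

Linear independence is an open condition. For a small $\epsilon>0$, the matrices $D_\epsilon X^eD_\epsilon G_0$ are thus independent. Since $D_\epsilon$ is invertible, so are the matrices $X^e(D_\epsilon G_0)$.

The map is therefore injective for $G=D_\epsilon G_0$. One of its maximal minors is a nonzero polynomial in $G$, and this polynomial vanishes only on a null set. □

We can now prove the theorem. Take the partition $(\mathcal N_i)$ from (F2). Let $\mathcal N_i$ contain $C$, and let $\mathbb L$ be its tangent space at $C$. This space does not depend on the filters.

Fix $\mathcal B$ and let $\rho=\dim\mathbb L_{\mathcal B}$. This is the rank at $C$ of the differential of $X\mapsto X_{\mathcal B}$ on $\mathcal N_i$. Some $\rho$-dimensional submanifold through $C$ is therefore mapped diffeomorphically onto a submanifold contained in $\mathcal M_{\mathcal B}$. Consequently,

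$$\dim\mathbb L_{\mathcal B}\le\dim\mathcal M_{\mathcal B}\le\mu|\mathcal B|.$$

By Lemma B.1, the map $X\mapsto XG$ on $\mathcal N_i$ almost surely has an injective differential at $C$. It is then injective near $C$, so $C$ appears in the list of Step 3.

The list is finite by (F3), and it does not depend on $g$. For every listed $X\ne C$, we have $(X-C)g\ne0$ almost surely. Step 4 therefore returns $C$. □

### C. Proof of Theorem III.2

Let $\mathcal B$ attain (5). By (F2), $\mathcal M_{\mathcal B}$ contains a bounded analytic manifold $\mathcal N$ of dimension $\mu|\mathcal B|$. Extend its elements by zeros, which keeps them in $\mathcal M$. Take $R=cI+X$ for $X\in\mathcal N$, with $c$ a fixed large constant. The local covariances carry no information, and each channel returns a vector supported on $\mathcal B$.

We show by induction on $Q$ that a deterministic scheme with $Q$ channels succeeds only on a null subset of any analytic submanifold of $\mathcal N$ of dimension greater than $Q|\mathcal B|$. For $Q=0$, the output is a single point, and the claim holds.

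For $Q\ge1$, the first filter $g$ is fixed. On each connected component, the analytic map $X\mapsto Xg$ has constant rank, at most $|\mathcal B|$, outside a closed null set. Near any remaining point, it is a projection in suitable coordinates. Its fibers there are analytic manifolds of dimension greater than $(Q-1)|\mathcal B|$. On each fiber, the rest of the scheme is a fixed scheme with $Q-1$ channels. The induction hypothesis and Fubini's theorem prove the claim.

A randomized scheme is deterministic given its random seed. A further application of Fubini's theorem shows that, if $Q<\mu$, its success probability is zero for almost every $X\in\mathcal N$. □

### D. Proof of Theorem III.3

*(a)* After removing unheard sources, we have $d\le mM$. Let $\mathcal M$ be the set of matrices $\operatorname{off}(AA^T)$, where $A\in\mathbb R^{M\times mM}$ has at most $m$ nonzero entries per row. This is a model by (F1). A principal submatrix on $\mathcal B$ depends only on the rows of $A$ in $\mathcal B$. Hence $\mathcal M_{\mathcal B}$ is a finite union, over the possible supports, of polynomial images of $\mathbb R^{m|\mathcal B|}$. This gives $\mu\le m$, and Theorem III.1 applies.

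For (b) and (c), we use the following observation. Let an unknown $X$ range over an open subset of a linear space of matrices, and let the responses be linear in $X$. Suppose that, for every admissible choice of filters, some nonzero element of the space has zero responses. Then the scheme returns $\|X\|_F^2$ with probability zero for almost every $X$.

Indeed, fix the random seed. The first response cuts the open set into parallel affine slices. On each slice the next filter is fixed, and its response cuts the slice further. The final slices have positive dimension, and the output is constant on each. The function $\|X\|_F^2$ takes any given value only on a null subset of such a slice. Fubini's theorem, applied from the last channel back to the first and then to the seed, proves the observation.

Let $p=2m-1$. Call a $p\times p$ matrix *banded* if its entry $(i,j)$ vanishes unless $j-i\in\{0,\dots,m-1\}$ modulo $p$. A banded matrix has at most $m$ nonzero entries per row.

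*(b)* Take $A_1$ and $A_2$ banded. The differential of $(A_1,A_2)\mapsto A_1A_2^T$ at $(I/2,I/2)$ is $(\dot A_1+\dot A_2^T)/2$. It is onto, because the offsets $-(m-1),\dots,m-1$ cover all residues modulo $p$. Hence $X=C_{12}$ ranges over an open set of $p\times p$ matrices while $\|A_1\|,\|A_2\|<1$.

Choose the noise covariances $I-A_kA_k^T$. Then $R_D=I$ and $\Theta_{12}=\|X\|_F^2$. The available statistics are $X^Tg$ for the filters $g$ of node 1, and $Xh$ for the filters $h$ of node 2. If each node uses at most $p-1$ filters, there are nonzero vectors $u$ and $v$ orthogonal to all the $g$ and all the $h$, respectively. The matrix $uv^T$ has zero responses, so the observation applies.

*(c)* Take $A$ banded. The differential of $A\mapsto AA^T$ at $I/2$ is onto the symmetric matrices. Hence $AA^T=I/4+X$ is attainable for every small symmetric $X$ with zero diagonal. With noise variance $3/4$, we get $R=I+X$ and $\sum_{k\ne l}\Theta_{kl}=\|X\|_F^2$.

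The symmetric matrices that annihilate $Q$ given vectors form a space of dimension at least $(p-Q)(p-Q+1)/2$. Requiring a zero diagonal removes at most $p$ dimensions. If $Q<p-\sqrt{2p}$, a nonzero matrix remains, and the observation applies. □

### E. Proofs of Theorem IV.1 and Corollary IV.1

Let $\mathcal J=\mathcal S_k\cap\mathcal S_l$. Let $a$ and $b$ consist of the columns of $A_k$ and $A_l$ indexed by $\mathcal J$, so that $C_{kl}=ab^T$.

Both nodes resolve their sources. For any $\theta\in\mathbb R^{\mathcal J}$, extended by zeros to $\mathbb R^d$, there are therefore vectors $\alpha,\beta$ with $A_k^T\alpha=\theta$ and $A_l^T\beta=-\theta$. The vector $v=[\alpha;\beta]$ satisfies

$$[A_k;A_l]^Tv=0,\qquad v^T[a\theta;0]=\|\theta\|^2,\qquad v^T[0;b\theta]=-\|\theta\|^2.\tag{12}$$

**Lemma E.1.** *Assume (3), and let nodes $k,l$ resolve their sources. With Gaussian filters, $Q\ge2n$ and $\eta=\tau=0$, Algorithm 2 returns $C_{kl}$ almost surely.*

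*Proof.* Condition on $\bar G$, which has rank $n$ almost surely. By (6),

$$\bar Y(I-\bar G^\dagger\bar G)=FG_{\rm rest}(I-\bar G^\dagger\bar G).$$

In an orthonormal basis of $\ker\bar G$, the right-hand side is $F$ times a Gaussian matrix with $Q-n\ge n\geq\operatorname{rank}F$ columns. Its column space is almost surely $\operatorname{col}(F)$.

Thus $\Omega=\Omega^{1/2}$ is the projector on $\ker F^T$, and it removes the interference in (6). This gives

$$\Phi=Uab^T,\qquad\Psi=a(Vb)^T,\qquad H=(Ua)(Vb)^T.$$

We have $F=[A_k;A_l]A_{\rm rest}^T$, where $A_{\rm rest}$ stacks the steering matrices of the other nodes. The vector $v$ in (12) therefore satisfies $\Omega v=v$. It follows that $v^TUa\theta=\|\theta\|^2$ and $v^TVb\theta=-\|\theta\|^2$. Since $\theta$ is arbitrary, $Ua$ and $Vb$ have full column rank.

Hence $H^\dagger=((Vb)^T)^\dagger(Ua)^\dagger$ and $\Psi H^\dagger\Phi=ab^T$. If $\mathcal J$ is empty, both sides are zero. □

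We now prove the theorem. Condition on the $\Gamma$'s. The signals $\Gamma_j^Tx_j$ follow (3) with steering matrices $\Gamma_j^TA_j$, Gaussian filters $\Xi_j$ and responses $Y_j'$. Since $|\mathcal S_k|,|\mathcal S_l|\le m$, the maps $\Gamma_k^T$ and $\Gamma_l^T$ are almost surely injective on $\operatorname{col}(A_k)$ and $\operatorname{col}(A_l)$. The two reduced nodes therefore resolve their sources. Lemma E.1 gives

$$C'_{kl}=\Gamma_k^TC_{kl}\Gamma_l=(\Gamma_k^Ta)(\Gamma_l^Tb)^T,\tag{13}$$

which has rank $|\mathcal J|$.

Each block $C_{kj}$ has its columns in $\operatorname{col}(A_k)$, a space of dimension at most $m$. Almost surely, $\operatorname{col}(C_{kj}\Gamma_j)=\operatorname{col}(C_{kj})$ for all $j\ne k$. Almost surely too, $Y_k=\sum_{j\ne k}C_{kj}\Gamma_j\Xi_j$ has column space $\sum_{j\ne k}\operatorname{col}(C_{kj})$.

Injectivity of $\Gamma_k^T$ on this space gives $\ker Y_k'=\ker Y_k$. Hence $L_k\Gamma_k^TY_k=Y_k$, and so $L_k\Gamma_k^TC_{kl}=C_{kl}$. The same argument at node $l$, together with (13), proves the first identity in (8). The second follows from (2).

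Finally, use the polar decomposition $L_k=O_kN_k^{1/2}$, in which $O_k$ is an isometry on $\operatorname{col}(N_k)$. It shows that $C_{kl}$ and $N_k^{1/2}C'_{kl}N_l^{1/2}$ have the same nonzero singular values. □

For the corollary, (13) shows that $\operatorname{col}(C'_{kl})$ is spanned by the columns of $\Gamma_k^TA_k$ indexed by $\mathcal S_k\cap\mathcal S_l$. These columns belong to one linearly independent family, indexed by $\mathcal S_k$. For $k\in\mathcal T$, we therefore have

$$\dim\bigcap_{l\in\mathcal T\setminus\{k\}}\operatorname{col}(C'_{kl})=\Big|\bigcap_{l\in\mathcal T}\mathcal S_l\Big|.$$

Inclusion–exclusion over the supersets of $\mathcal T$ gives the number of sources heard by exactly $\mathcal T$.

Next, let $O$ and $N$ be block diagonal with blocks $O_k$ and $N_k$. Let $C'$ have blocks $C'_{kl}$ and zero diagonal blocks. Then $P-I=O(N^{1/2}C'N^{1/2})O^T$. The middle factor is known from the labels. Multiplication by $O$ maps its eigenvectors with nonzero eigenvalues to those of $P-I$, and node $k$ knows $O_k$. □

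### F. Proof of Theorem IV.2

We use the following bound [17, Thm. II.13]. For an $i\times j$ Gaussian matrix with $i\le j$, the largest singular value is at most $\sqrt j+\sqrt i+t$, and the smallest is at least $\sqrt j-\sqrt i-t$. Each inequality fails with probability at most $e^{-t^2/2}$.

*1) Interference.* Let $\Sigma=FF^T$. Given $\bar G$, the columns of $FG_{\rm rest}$ are independent normal vectors with covariance $\Sigma$. Splitting $\mathbb R^Q$ into the row space and the kernel of $\bar G$, we may write

$$FG_{\rm rest}\bar G^\dagger=\Sigma^{1/2}Z_1W,\qquad\hat\Sigma=\Sigma^{1/2}Z_2Z_2^T\Sigma^{1/2}/(Q-n).$$

Here $Z_1$ and $Z_2$ are Gaussian matrices of sizes $n\times n$ and $n\times(Q-n)$, and $\|W\|=1/\sigma_{\min}(\bar G)$. Since $Q\ge20\nu^2$ and $Q-n\ge19\nu^2$, the following hold with probability at least $1-4e^{-t^2/2}$:

$$\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma,\qquad\|Z_1\|\le2\nu,\qquad\sigma_{\min}(\bar G)\ge0.77\sqrt Q.$$

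We work on this event. We have

$$\|\Omega^{1/2}\Sigma^{1/2}\|^2\le2\|\Omega^{1/2}\hat\Sigma\Omega^{1/2}\|\le2\eta^2,$$

and therefore $\|\Omega^{1/2}FG_{\rm rest}\bar G^\dagger\|\le4\eta\nu/\sqrt Q$.

Define $\mathcal J$, $a$ and $b$ as in Appendix E, so that $C_{kl}=ab^T+E_{kl}$. The matrices $U,V,a,b$ all have norm at most one. By (6) and (9),

$$\Phi=Uab^T+\Delta_1,\qquad\Psi=a(Vb)^T+\Delta_2,\qquad H=H_0+\Delta,\tag{14}$$

where $H_0=(Ua)(Vb)^T$ and each of $\Delta_1,\Delta_2,\Delta$ has norm at most $\xi$.

If $\mathcal J$ is empty, then $\|H\|\le\tau$, so $H_\tau=0$ and $\hat C_{kl}=0$, and the theorem holds. Assume from now on that $\mathcal J$ is nonempty.

*2) Conditioning.* Choose $\alpha$ and $\beta$ of minimum norm in (12), so that $\|v\|^2\le2\|\theta\|^2/\sigma^2$. We have $F^Tv=E_{\rm rest}^Tv$, and hence $v^T\hat\Sigma v\le2\eta^2\|v\|^2$. It follows that

$$\|\Omega^{-1/2}v\|^2=\|v\|^2+v^T\hat\Sigma v/\eta^2\le6\|\theta\|^2/\sigma^2.$$

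By (12), $\|\theta\|^2=(\Omega^{-1/2}v)^TUa\theta$. The Cauchy–Schwarz inequality gives $\sigma_{\min}(Ua)\ge\kappa$, where $\kappa^2=\sigma^2/6$. The same argument gives $\sigma_{\min}(Vb)\ge\kappa$.

Thus $H_0$ has rank $|\mathcal J|$, and its nonzero singular values are at least $\kappa^2$. Since $\xi\le\tau<\kappa^2/2$, Weyl's inequality gives

$$\operatorname{rank}H_\tau=|\mathcal J|,\qquad\|H_\tau^\dagger\|\le2/\kappa^2,\qquad\|H_\tau-H_0\|\le2\xi.\tag{15}$$

*3) Completion.* The matrices $HH_\tau^\dagger$ and $H_\tau^\dagger H$ are orthogonal projectors, and $HH_\tau^\dagger H=H_\tau$. Substituting $H_0=H-\Delta$ and using (15), we obtain

$$\|H_0H_\tau^\dagger H_0-H_0\|\le2\xi+2\xi+2\xi^2/\kappa^2\le5\xi.$$

Let $\Lambda=(Vb)^TH_\tau^\dagger Ua$. The matrix on the left equals $Ua(\Lambda-I)(Vb)^T$, so $\|\Lambda-I\|\le5\xi/\kappa^2$. By (14),

$$\hat C_{kl}-ab^T=a(\Lambda-I)b^T+a(Vb)^TH_\tau^\dagger\Delta_1+\Delta_2H_\tau^\dagger Uab^T+\Delta_2H_\tau^\dagger\Delta_1.$$

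The four terms have norms at most $5\xi/\kappa^2$, $2\xi/\kappa^2$, $2\xi/\kappa^2$ and $\xi$. Their sum is at most $10\xi/\kappa^2=60\xi/\sigma^2$. Adding $\|E_{kl}\|\le\xi$ proves (10). □
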